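\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[A spectral phase transition for the fOU kernel]{A Spectral Phase Transition for the Least Squares Kernel of Fractional Ornstein-Uhlenbeck Processes with $H<\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Hb$ be the Hilbert space of fractional Brownian motion with Hurst parameter $H\in(0,\frac12)$, and let $f_T(t,s)=e^{-\theta|t-s|}\1_{[0,T]^2}(t,s)$ with $\theta>0$. Chen and Gu showed that $\|f_T\|^2_{\Hb^{\otimes2}}$ has an asymptote as $T\to\infty$ and left its intercept undetermined. We compute this intercept, and those of all higher cumulants of the double integral of $f_T$. These boundary terms undergo a phase transition at a number $H_*\in(\frac14,\frac12)$, numerically $0.281$. If $H\ge H_*$, the largest eigenvalue of $f_T$ tends to the value predicted by the spectral density. If $H<H_*$, exactly two eigenvalues tend to a strictly larger limit, and their gap has order $T^{2H-2}$. As an application, we condition the fractional Ornstein-Uhlenbeck process started at zero on an atypically large time-averaged square. A positive fraction of its energy then gathers near time zero if and only if $H<H_*$ and the conditioning level exceeds an explicit threshold. The proofs rest on an exact formula for the Fredholm determinant of $f_T$.
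\end{abstract}
\maketitle

\section{Introduction}

Throughout the paper $H\in(0,\frac12)$. We have two aims. The first is to decide whether the end points of the observation window can dominate the spectrum of
\[
f_T(t,s)=e^{-\theta|t-s|}\1_{\{0\le s,t\le T\}},
\]
the kernel that carries the error of the least squares drift estimator. The second is to give an exact formula for the Fredholm determinant of this kernel, which is our tool for the first.

Let $B^H$ be a fractional Brownian motion, let $\Hb$ be its Hilbert space on $[0,T]$, and let
\[
\mathrm dX_t=-\theta X_t\dif t+\mathrm dB^H_t,\qquad X_0=0,\qquad \theta>0.
\]
By self-similarity we may and do take $\theta=1$. Put $\mu=H\Gamma(2H)$, $\alpha_H=H(2H-1)$ and $S_T=\frac1T\int_0^TX_t^2\dif t$. The least squares and moment estimators studied in \cite{HNZ} are
\[
\hat\theta_T=1-\frac{I_2(f_T)}{2TS_T},\qquad \tilde\theta_T=(S_T/\mu)^{-\frac1{2H}},
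\]
where $I_2$ is the double Wiener-It\^o integral. Hu, Nualart and Zhou \cite{HNZ} proved that
\[
\frac1T\|f_T\|^2_{\Hb^{\otimes2}}\to2\mu^2\sigma_H^2,\qquad
\sigma_H^2=(4H-1)\Big(1-\frac1{\cos2\pi H}\Big),\quad \sigma_{1/4}^2=\frac2\pi .
\]
Chen and Li \cite{CL} bounded the error by $O(T^{2H-1})$. Chen and Gu \cite{CG} then showed that $\|f_T\|^2_{\Hb^{\otimes2}}-2\mu^2\sigma_H^2T$ converges to a constant $C_H$, and deduced Berry-Ess\'een bounds of order $T^{-1/2}$. Their argument does not need the value of $C_H$.

The slope of this asymptote comes from the interior of $[0,T]$, and the intercept comes from its end points. Since the squared norm is the sum of the squared eigenvalues of $f_T$, it is natural to ask:
\begin{center}
\emph{What is the intercept, and can the end points create\\ eigenvalues that the slope does not see?}
\end{center}

\begin{notation}
Let $A_T\phi=f_T\otimes_1\phi$ act on $\Hb$, and let $K_T$ be the covariance operator of $X$ on $L^2[0,T]$. Both are positive and of trace class. Their eigenvalues, with multiplicity, are $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$ and $\gamma_1(T)\ge\gamma_2(T)\ge\cdots$, respectively. The stationary solution $Y$ of the equation has covariance $r$, where
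\[
r(t)=\frac1{2\pi}\int_\R e^{-i\xi t}g(\xi)\dif\xi,\qquad g(\xi)=2\mu\sin(\pi H)\frac{|\xi|^{1-2H}}{1+\xi^2}.
\]
Put $z_c=1/\max g$ and $\Omega=\C\setminus[z_c,\infty)$. For $z\in\Omega$, using the principal logarithm, set
\begin{gather*}
\ell_z(t)=\frac1{2\pi}\int_\R e^{-i\xi t}\log(1-zg(\xi))\dif\xi,\\
L(z)=\ell_z(0),\qquad M(z)=\int_0^\infty e^{-t}\ell_z(t)\dif t,\qquad E(z)=\int_0^\infty t\,\ell_z(t)^2\dif t .
\end{gather*}
Finally, let
\[
\Phi(H)=-L(z_c-)=-\frac1\pi\int_0^\infty\log\Big(1-\frac{g(\xi)}{\max g}\Big)\dif\xi .
\]
\end{notation}

The spectral density alone suggests that $\lambda_1(T)\to2/z_c$ and $\gamma_1(T)\to1/z_c$. Our main theorem says exactly when this is true.

\begin{theorem}\label{thm:main}
The equation $\Phi(H)=2$ has a unique solution $H_*$ in $(0,\frac12)$, and $H_*>\frac14$. As $T\to\infty$ the following hold.
\begin{enumerate}
\item If $H_*\le H<\frac12$, then $\lambda_k(T)\to2/z_c$ and $\gamma_k(T)\uparrow1/z_c$ for every fixed $k\ge1$.
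\item If $0<H<H_*$, then $L(z)=-2$ has a unique root $z_*\in(0,z_c)$. With $v_*=-L'(z_*)$,
\begin{align}
\lambda_1(T)&=\frac2{z_*}\Big(1+\frac{|\alpha_H|}{v_*}T^{2H-2}\Big)+o(T^{2H-2}),\label{l1}\\
\lambda_2(T)&=\frac2{z_*}\Big(1-\frac{|\alpha_H|}{v_*}T^{2H-2}\Big)+o(T^{2H-2}),\label{l2}\\
\gamma_1(T)&=\frac1{z_*}-\frac{\alpha_H^2}{(3-4H)v_*}T^{4H-3}+o(T^{4H-3}).\label{g1}
\end{align}
For fixed $k\ge3$ we have $\lambda_k(T)\to2/z_c$, and for fixed $k\ge2$ we have $\gamma_k(T)\uparrow1/z_c$. For large $T$, the first eigenfunction of $A_T$ is odd about $T/2$ and the second is even.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Summing the series \eqref{series} numerically gives $H_*\approx0.281$. No proof uses this decimal. For general $\theta$ the eigenvalues are $\theta^{-2H}\lambda_k(\theta T)$ and $\theta^{-2H-1}\gamma_k(\theta T)$, so $H_*$ does not depend on $\theta$.
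\item It is easy to see why small $H$ must be exceptional. By \eqref{rep} below, $\lambda_1(T)\ge\mathbb EX_T^2\to\mu$. As $H\downarrow0$ we have $\mu\to\frac12$, whereas $\max g\to0$.
\item Chigansky, Kleptsyna and Marushkevych \cite{CKM} found the asymptotics of $\gamma_k(T)$ as $k\to\infty$ with $T$ fixed. Theorem~\ref{thm:main} concerns the other end of the spectrum, on long intervals. The function $L$ at negative $z$ also appears in the steady-state filtering error \cite{ACKM}. We have not found the transition at $H_*$ in the literature.
\end{enumerate}
\end{remark}

The $m$-th cumulant of $I_2(f_T)$ is $2^{m-1}(m-1)!\Tr A_T^m$ for $m\ge2$. In particular, $\Tr A_T^2=\|f_T\|^2_{\Hb^{\otimes2}}$ and $\Tr A_T^4=\|f_T\otimes_1f_T\|^2_{\Hb^{\otimes2}}$. The next theorem gives the asymptotes of all these traces, and shows that the transition can be read from their intercepts.

\begin{theorem}\label{thm:det}
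Let $H\in(0,\frac12)$ and $d_H=4H^2(1-2H)/(3-4H)$. Locally uniformly in $z\in\Omega$, as $T\to\infty$,
\begin{align}
e^{-TL}\det\big(I-\tfrac z2A_T\big)&=e^{E-2M}\Big(1+\frac L2\Big)^2\Big(1-\frac{d_Hz^2}8T^{4H-2}\Big)+o(T^{4H-2}),\label{detA}\\
e^{-TL}\det(I-zK_T)&=e^{E-2M}\Big(1+\frac L2\Big)\Big(1-\frac{d_Hz^2}8T^{4H-2}\Big)+o(T^{4H-2}).\label{detK}
\end{align}
Consequently, for each $m\ge1$,
\begin{equation}\label{trace}
\Tr A_T^m=a_mT+b_m+d_H\1_{\{m=2\}}T^{4H-2}+o(T^{4H-2}),
\end{equation}
where $a_m=\frac1{2\pi}\int_\R(2g)^m\dif\xi$ and, for $z$ near zero,
\begin{equation}\label{gen}
\sum_{m\ge1}\frac{b_m}m\Big(\frac z2\Big)^m=2M(z)-E(z)-2\log\Big(1+\frac{L(z)}2\Big).
\end{equation}
Moreover, $\limsup_{m\to\infty}|b_m/a_m|^{1/m}>1$ if and only if $H<H_*$. In that case $b_m\sim2(2/z_*)^m$.
\end{theorem}

For $m=2$ the intercept has a closed form.

\begin{theorem}\label{thm:CH}
Let $H\in(0,\frac12)$. As $T\to\infty$,
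\[
\|f_T\|^2_{\Hb^{\otimes2}}=2\mu^2\sigma_H^2T+C_H+d_HT^{4H-2}+o(T^{4H-2}),
\]
where
\[
C_H=(H\Gamma(2H))^2\big[2(1-4H^2)+(1-4H)\sigma_H^2\big].
\]
This constant vanishes at exactly one $H_0\in(0,\frac12)$, numerically $H_0\approx0.394$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The bound $T^{-1}\|f_T\|_{\Hb^{\otimes2}}^2-2\mu^2\sigma_H^2=O(T^{-1})$ of \cite{CG} is therefore sharp for every $H\ne H_0$. At $H_0$ the true order is $T^{4H_0-3}$. Our proof is independent of the computations in \cite{CG}.
\item For $H\in(\frac12,\frac34)$, Tudor and Yoshida \cite[Lemma 3.8]{TY} obtained a term of order $T^{4H-2}$ in the squared norm. In their range this term diverges and hides the intercept.
\item The factor $e^{TL+E}$ is the classical Kac-Akhiezer asymptotic form for the stationary process; see \cite{Kac,BS,BC}. It never vanishes on $\Omega$. The transition comes from the additional factor $1+L/2$.
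\end{enumerate}
\end{remark}

The extra eigenvalue changes the way in which the moment estimator makes a large error. Note that $\{S_T\ge v\}=\{\tilde\theta_T\le(v/\mu)^{-1/(2H)}\}$.

\begin{theorem}\label{thm:loc}
Let $H\in(0,\frac12)$ and $v>\mu$, and let $N_T\to\infty$ with $N_T=o(T)$. Put $\Delta=(v-v_*)^+$ if $H<H_*$, and $\Delta=0$ otherwise. Under $\mathbb P(\,\cdot\mid S_T\ge v)$, as $T\to\infty$,
\[
\frac1T\int_0^{N_T}X_t^2\dif t\longrightarrow\Delta\qquad\text{in probability.}
\]
If $H<H_*$, there is a unit vector $\varphi\in L^2(0,\infty)$, depending only on $H$, such that in the same sense
\[
\min_\pm\big\|T^{-1/2}X\pm\sqrt\Delta\,\varphi\big\|_{L^2(0,N_T)}\longrightarrow0 .
\]
If $X$ is replaced by the stationary process $Y$, the first limit is $0$ for all $H\in(0,\frac12)$ and $v>\mu$.
\end{theorem}

\begin{remark}
For the stationary process with $H<\frac12$, Valov and Meerson \cite{VM} found by the optimal fluctuation method that a large energy is realized by a delocalized oscillating path. Theorem~\ref{thm:loc} shows that the start $X_0=0$ changes this picture when $H<H_*$ and $v>v_*$. The general principle that isolated eigenvalues affect large deviations of Gaussian quadratic forms is known from \cite{BGR}.
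\end{remark}

We now state the formula behind these results.

\begin{notation}
Let $W_T$ be the operator on $L^2[0,T]$ with kernel $r(t-s)$, and let $D_T=\det(I-zW_T)$. Since $0\le W_T\le1/z_c$, the inverse $R=(I-zW_T)^{-1}$ exists for $z\in\Omega$. Let $\rho_T=R(zr)$, a continuous function on $[0,T]$, and put
\[
x=\rho_T(0),\qquad y=\rho_T(T),
\]
\[
U=1+\int_0^Te^{-t}\rho_T(t)\dif t,\qquad V=e^{-T}+\int_0^Te^{t-T}\rho_T(t)\dif t .
\]
These four quantities are holomorphic in $z\in\Omega$.
\end{notation}

\begin{proposition}\label{prop:exact}
For $H\in(0,\frac12)$, $T>0$ and $z\in\Omega$,
\[
\det\big(I-\tfrac z2A_T\big)=D_TF_+F_-,\qquad \det(I-zK_T)=D_TG,
\]
where
\[
F_\pm=\tfrac12\big[(2-x)U+yV\pm(yU-xV)\big],\qquad G=\tfrac12\big[(2-x)U^2+xV^2\big].
\]
If $F_+(z)=0$, then $2/z$ is an eigenvalue of $A_T$ with an eigenfunction that is even about $T/2$. If $F_-(z)=0$, the same holds with an odd eigenfunction.
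\end{proposition}

Section~\ref{sec:prep} collects preliminaries and proves Proposition~\ref{prop:exact}. Section~\ref{sec:proofs} proves the four theorems. The asymptotics of $x,y,U,V,D_T$ and two explicit computations are placed in the appendix, Section~\ref{sec:app}, which does not depend on Section~\ref{sec:proofs}.

\section{Preliminaries and proof of the determinant formula}\label{sec:prep}

\subsection{Preliminaries}
We write $\hat k(\xi)=\int e^{i\xi t}k(t)\dif t$ and $p=2-2H\in(1,2)$. For real functions the inner product of $\Hb$ is
\begin{equation}\label{fourier}
\langle\phi,\psi\rangle_\Hb=\frac1{2\pi}\int_\R\hat\phi(\xi)\overline{\hat\psi(\xi)}\,(1+\xi^2)g(\xi)\dif\xi ,
\end{equation}
see \cite{PT}. We use the same formula for functions on the whole line, and extend it bilinearly to complex functions. The space $\Hb$ embeds continuously in $L^2[0,T]$ and contains the functions of bounded variation. For functions on $[0,T]$ we set
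\[
(\phi,\psi)=\int_0^T\phi\psi\dif t,\qquad \check\phi(t)=\phi(T-t),\qquad w(t)=e^{-t}.
\]

The following facts are essentially in \cite{Cheridito}.

\begin{lemma}\label{lem:r}
The function $r$ is even and absolutely continuous, with $r(0)=\mu$ and $r,r'\in L^1(\R)$. For $t>0$ it satisfies $r-r''=\alpha_Ht^{-p}$. Moreover, $r'(t)=O(t^{2H-1})$ as $t\downarrow0$, while $r(t)\sim\alpha_Ht^{-p}$ and $r'(t)=O(t^{-p})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The value $r(0)$ is a beta integral. Since $(1+\xi^2)g$ is the Fourier transform of the distribution $\frac12(|t|^{2H})''$, we have $r-r''=\alpha_Ht^{-p}$ on $(0,\infty)$. Thus $q=r+r'$ solves $q-q'=\alpha_Ht^{-p}$. Boundedness of $r$ excludes a term in $e^t$, so
\[
q(t)=\alpha_H\int_0^\infty e^{-u}(t+u)^{-p}\dif u,\qquad r(t)=\mu e^{-t}+\int_0^te^{s-t}q(s)\dif s .
\]
The remaining claims follow from these two formulas.
\end{proof}

We have $X_t=B^H(\chi_t)$ with $\chi_t(s)=e^{s-t}\1_{[0,t]}(s)$, and $\chi_T=\check w$. Direct integration gives
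\begin{equation}\label{rep}
f_T=2\int_0^T\chi_t\otimes\chi_t\dif t+\check w\otimes\check w .
\end{equation}
Hence $A_T$ is positive and of trace class. Define $J:L^2[0,T]\to\Hb$ by $J\phi=\int_0^T\phi(t)\chi_t\dif t$. Then $K_T=J^*J$, and \eqref{rep} says that $2JJ^*=A_T-\langle\check w,\cdot\rangle_\Hb\,\check w$. In particular $\det(I-zK_T)=\det(I-zJJ^*)$.

\subsection{The determinant formula}
The idea is that a product of two truncated convolutions differs from a truncated convolution by one term for each end point. This is familiar from Toeplitz theory \cite{BS}. For the exponential kernel each of these terms has rank one.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
\textbf{Step 1: a perturbation of rank two.} Let $\eta(s)=e^s\1_{\{s<0\}}$, and define the bounded functional $\beta(\phi)=\langle\eta,\phi\rangle_\Hb$ on $\Hb$. We have $(1+\xi^2)g\hat\eta=(1-i\xi)g$, which is the Fourier transform of $r+r'$. Hence \eqref{fourier} gives
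\begin{equation}\label{beta}
\beta(\phi)=(r+r',\phi),\qquad\phi\in C^1[0,T].
\end{equation}
For $t\in[0,T]$ and $s\in\R$,
\[
e^{-|t-s|}=f_T(t,s)+w(t)\eta(s)+\check w(t)\eta(T-s).
\]
By \eqref{fourier}, $\langle e^{-|t-\cdot|},\phi\rangle_\Hb=2(W_T\phi)(t)$. Therefore
\begin{equation}\label{rank2}
A_T\phi=2W_T\phi-\beta(\phi)w-\beta(\check\phi)\check w .
\end{equation}
Taking $t=T$ in the same decomposition gives $\langle\check w,\phi\rangle_\Hb=2(\check r,\phi)-e^{-T}\beta(\phi)-\beta(\check\phi)$. It follows that
\begin{equation}\label{rank2K}
JJ^*\phi=W_T\phi-\tfrac12\beta(\phi)(w-e^{-T}\check w)-(\check r,\phi)\check w .
\end{equation}

By \eqref{rank2}, $W_T$ is of trace class on $\Hb$. Since $\xi g(\xi)$ is bounded, $W_T$ maps $L^2[0,T]$ into the absolutely continuous functions, and so into $\Hb$. Its nonzero eigenvalues and their algebraic multiplicities are therefore the same on both spaces. By Lidskii's theorem, $\det(I-zW_T)$ equals $D_T$ on $\Hb$ as well.

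\textbf{Step 2: the matrix elements.} Write $\rho=\rho_T$. The operator $R$ is symmetric for $(\cdot,\cdot)$ and commutes with $\phi\mapsto\check\phi$. Hence
\begin{equation}\label{me0}
z(r,R\phi)=(\rho,\phi),\qquad z(\check r,R\phi)=(\check\rho,\phi).
\end{equation}
Since $r'\in L^1$, the function $\rho$ is absolutely continuous and $Rw,R\check w\in C^1[0,T]$. Differentiating $\rho-zW_T\rho=zr$ gives
\[
(I-zW_T)\rho'=zr'+xzr-yz\check r\qquad\text{in }L^1[0,T].
\]
Pair this identity with $R\phi$, where $\phi\in\{w,\check w\}$. By \eqref{beta} and \eqref{me0},
\[
z\beta(R\phi)=(\rho',\phi)+(1-x)(\rho,\phi)+y(\check\rho,\phi).
\]
By definition $(\rho,w)=(\check\rho,\check w)=U-1$ and $(\rho,\check w)=(\check\rho,w)=V-e^{-T}$. Integration by parts gives
\[
(\rho',w)=ye^{-T}-x+(U-1),\qquad (\rho',\check w)=y-xe^{-T}-(V-e^{-T}).
\]
Substituting these values, we obtain
\begin{equation}\label{me}
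2+z\beta(Rw)=(2-x)U+yV,\qquad z\beta(R\check w)=yU-xV .
\end{equation}

\textbf{Step 3: the determinants.} By \eqref{rank2} and the determinant formula for a perturbation of finite rank,
\[
\frac{\det(I-\frac z2A_T)}{D_T}=\Big(1+\frac z2\beta(Rw)\Big)^2-\Big(\frac z2\beta(R\check w)\Big)^2=F_+F_- .
\]
The nonzero function $\phi_\pm=R(w\pm\check w)$ satisfies $\check\phi_\pm=\pm\phi_\pm$ and $(I-\frac z2A_T)\phi_\pm=F_\pm\cdot(w\pm\check w)$. This proves the statement about parity.

In the same way, \eqref{rank2K} expresses $\det(I-zK_T)/D_T$ as a determinant of order two. Its columns correspond to $w-e^{-T}\check w$ and $\check w$. Add $e^{-T}$ times the second column to the first. By \eqref{me0} and \eqref{me}, the result is
\[
\det\begin{pmatrix}\frac12[(2-x)U+yV]&\frac12(yU-xV)\\[2pt] V&U\end{pmatrix}=G .\qedhere
\]
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

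We first locate the zeros of $2+L$ in $\Omega$. If $z$ is not real, $\operatorname{Im}L(z)$ is nonzero, with the sign opposite to that of $\operatorname{Im}z$. On $(-\infty,z_c)$ we have $L(0)=0$ and
\[
-L'(z)=\frac1{2\pi}\int_\R\frac{g}{1-zg}\dif\xi>0 .
\]
So $2+L$ has one simple zero $z_*\in(0,z_c)$ if $\Phi(H)>2$, and no zero in $\Omega$ otherwise. By Lemma~\ref{lem:Phi}, $H_*$ exists, is unique and exceeds $\frac14$, and $\Phi(H)>2$ exactly when $H<H_*$.

Next, Lemma~\ref{lem:asym} gives, locally uniformly on $\Omega$,
\begin{align}
F_\pm&=\tfrac12e^{-M}\big[2+L\pm(1+L)z\alpha_HT^{-p}\big]+o(T^{-p}),\label{Fpm}\\
F_+F_-&=e^{-2M}(1+L/2)^2+O(T^{1-2p}),\label{FF}\\
G&=\tfrac12U^2\Big[2+L+\frac{z^2\alpha_H^2}{2p-1}T^{1-2p}\Big]+o(T^{1-2p}),\qquad U=e^{-M}+O(T^{1-2p}).\label{G}
\end{align}
Here we used $T^{1-2p}=o(T^{-p})$. Note that $1-2p=4H-3$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
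Formulas \eqref{detA} and \eqref{detK} follow from Proposition~\ref{prop:exact}, \eqref{FF}, \eqref{G} and \eqref{asD}. On a small disc around zero the limits in these formulas do not vanish, so we may take logarithms. There
\[
\log\det\big(I-\tfrac z2A_T\big)=-\sum_{m\ge1}\frac{\Tr A_T^m}m\Big(\frac z2\Big)^m,\qquad L(z)=-\sum_{m\ge1}\frac{a_m}m\Big(\frac z2\Big)^m .
\]
Cauchy's estimates now give \eqref{trace} and \eqref{gen}.

We have $a_m^{1/m}\to2/z_c$. If $H\ge H_*$, the right side of \eqref{gen} is holomorphic in $|z|<z_c$, so $\limsup|b_m|^{1/m}\le2/z_c$. If $H<H_*$, it becomes holomorphic in that disc after we add $2\log(1-z/z_*)$. Then $b_m=2(2/z_*)^m+O(\lambda^m)$ for every $\lambda>2/z_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: counting the outliers.} The zeros of $\det(I-\frac z2A_T)$ are the numbers $2/\lambda_k(T)$, with multiplicity. Apply Hurwitz's theorem to \eqref{detA} on any disc $|z|\le z'$ with $z'<z_c$. If $H\ge H_*$, the disc contains no zero for large $T$. If $H<H_*$ and $z'>z_*$, it contains exactly two zeros for large $T$, and both tend to $z_*$. Hence $\limsup\lambda_k(T)\le2/z_c$ for $k\ge1$ in the first case, and for $k\ge3$ in the second. In both cases $\lambda_1(T)$ stays bounded. The same argument applies to \eqref{detK}, with one zero in place of two.

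\textbf{Step 2: the edge.} For fixed $k$ and $m\ge2$,
\[
\Tr A_T^m\le(k-1)\lambda_1(T)^m+\lambda_k(T)^{m-1}\Tr A_T .
\]
Dividing by $T$ and using \eqref{trace} gives $\liminf\lambda_k(T)\ge(a_m/a_1)^{1/(m-1)}$. Letting $m\to\infty$ yields $\liminf\lambda_k(T)\ge2/z_c$.

By \eqref{detK} we have $T^{-1}\Tr K_T^m\to2^{-m}a_m$, so likewise $\liminf\gamma_k(T)\ge1/z_c$. For $T<T'$, the operator $K_T$ is a compression of $K_{T'}$. Thus $\gamma_k(T)$ is nondecreasing in $T$.

\textbf{Step 3: the splitting.} Let $H<H_*$. By \eqref{Fpm} and Hurwitz's theorem, each of $F_\pm$ has a zero $z_\pm$ tending to $z_*$. It is real, because $2/z_\pm$ is an eigenvalue. Since $1+L(z_*)=-1$ and $\alpha_H<0$, evaluating \eqref{Fpm} at $z_\pm$ gives
\[
-v_*(z_\pm-z_*)(1+o(1))\pm z_*|\alpha_H|T^{-p}=o(T^{-p}).
\]
Thus $z_\pm=z_*\big(1\pm|\alpha_H|v_*^{-1}T^{-p}\big)+o(T^{-p})$. For large $T$ we conclude that $\lambda_1=2/z_-$ and $\lambda_2=2/z_+$. This proves \eqref{l1}, \eqref{l2} and the parity statement.

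Similarly, \eqref{G} shows that the zero of $G$ near $z_*$ is
\[
\frac1{\gamma_1(T)}=z_*+\frac{z_*^2\alpha_H^2}{(2p-1)v_*}T^{1-2p}+o(T^{1-2p}),
\]
which is \eqref{g1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CH}]
Put
\[
m_0=\frac1{2\pi}\int_\R g^2\dif\xi,\qquad m_1=\frac1{2\pi}\int_\R\frac{g^2}{1+\xi^2}\dif\xi .
\]
Beta integrals give $m_0=\frac12\mu^2\sigma_H^2$ and $m_1=\frac14(1+4H)m_0$. In particular $a_2=4m_0=2\mu^2\sigma_H^2$.

By Parseval's identity, $M(z)=\frac1{2\pi}\int_\R(1+\xi^2)^{-1}\log(1-zg)\dif\xi$, so the coefficient of $z^2$ in $M$ is $-m_1/2$. Also $L=-\mu z-\frac12m_0z^2+O(z^3)$. By Lemma~\ref{lem:tr2}, $E=H^2\mu^2z^2+O(z^3)$. Comparing coefficients of $z^2$ in \eqref{gen},
\[
b_2=-8m_1-8H^2\mu^2+4m_0+2\mu^2=\mu^2\big[2(1-4H^2)+(1-4H)\sigma_H^2\big].
\]
The expansion now follows from \eqref{trace}.

The bracket is positive for $H\le\frac14$. For $u=4H-1\in(0,1)$ it equals $2(1-4H^2)-u^2-u^2/\sin(\pi u/2)$. This is strictly decreasing in $H$ and tends to $-2$ as $H\uparrow\frac12$. Hence $C_H$ has exactly one zero.
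\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
\textbf{Step 1: the profile.} Let $H<H_*$. Since $X_t=Y_t-e^{-t}Y_0$, the covariance operator $K_\infty$ of $X$ on $L^2(0,\infty)$ is a finite rank perturbation of the operator with kernel $r(t-s)$. Its essential spectrum therefore lies in $[0,1/z_c]$.

The operators $K_T$ are compressions of $K_\infty$. By Theorem~\ref{thm:main} and the min-max principle, $\|K_\infty\|=1/z_*$ is an isolated simple eigenvalue. Let $\varphi$ be a unit eigenvector for it, and let $\varphi_T$ be a unit eigenvector for $\gamma_1(T)$, extended by zero. The Rayleigh quotient of $\varphi_T$ tends to $\|K_\infty\|$. With a suitable choice of signs, it follows that $\varphi_T\to\varphi$ in $L^2(0,\infty)$.

\textbf{Step 2: the weight of the first mode.} If $H<H_*$, write the Karhunen-Lo\`eve expansion on $[0,T]$ as
\[
X=\sqrt{\gamma_1(T)}\,Z\varphi_T+X',
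\]
where $Z$ is standard normal and independent of $X'$. Set $S''=\gamma_1(T)Z^2/T$. If $H\ge H_*$, set $X'=X$, $S''=0$ and $v_*=\infty$. In both cases let $S'=T^{-1}\|X'\|^2_{L^2[0,T]}$, so that $S_T=S'+S''$.

By Theorem~\ref{thm:main}, the covariance operator of $X'$ has norm at most $1/z_c$ for every $T$. By \eqref{detK},
\[
\frac1T\log\mathbb Ee^{zTS'/2}\longrightarrow-\tfrac12L(z),\qquad z<z_c .
\]
At $z=z_*$ this follows from the neighbouring values, by monotonicity in $z$.

The function $-L'$ maps $(-\infty,z_c)$ increasingly onto $(0,\infty)$, because $g$ is smooth at its maximum. The G\"artner-Ellis argument \cite[Section 2.3]{DZ} thus gives a large deviation principle for $S'$ at speed $T$, with good rate function
\[
\mathcal I(u)=\tfrac12\sup_{z<z_c}\big(zu+L(z)\big).
\]
If $H<H_*$, the independent variable $S''$ satisfies one with rate $z_*u''/2$, $u''\ge0$.

Define $\zeta\in(0,z_c)$ by $-L'(\zeta)=v\wedge v_*$, and put $\mathcal J=\frac12(\zeta v+L(\zeta))$. We have $\mathcal I(u')\ge\frac12(\zeta u'+L(\zeta))$, with equality only at $u'=v\wedge v_*$. When $H<H_*$ we also have $\zeta\le z_*$, with strict inequality if $v<v_*$. Hence the joint rate function of $(S',S'')$ has minimum $\mathcal J$ on $\{u'+u''\ge v\}$, attained only at $(v\wedge v_*,\Delta)$. Its infimum on $\{u'+u''>v\}$ is also $\mathcal J$, by continuity of $\mathcal I$. Consequently
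\begin{equation}\label{cond}
\mathbb P(S_T\ge v)=e^{-T\mathcal J+o(T)},\qquad S''\to\Delta\ \text{ in conditional probability.}
\end{equation}

\textbf{Step 3: the other modes.} Fix $\varepsilon>0$ and let $\mathcal B=\{\int_0^{N_T}(X'_t)^2\dif t>\varepsilon T\}$. For $0<z<\zeta$, let $\mathbb P_z$ have density $\det(I-zK_T)^{1/2}e^{zTS_T/2}$ with respect to $\mathbb P$.

Under $\mathbb P_z$ the process $X'$ is centered Gaussian, and its covariance operator is at most $(1-\zeta/z_c)^{-1}K_T$. The compression of this operator to $[0,N_T]$ has norm at most $C$ and trace at most $CN_T$, where $C$ depends on neither $z$ nor $T$. Since $-\frac12\log(1-u)\le u$ on $[0,\frac12]$,
\[
\mathbb E_z\exp\Big(\frac1{4C}\int_0^{N_T}(X_t')^2\dif t\Big)\le e^{N_T/2}.
\]
By Chebyshev's inequality and \eqref{detK},
\begin{align*}
\mathbb P(S_T\ge v,\ \mathcal B)&\le e^{-zvT/2}\det(I-zK_T)^{-1/2}\,\mathbb P_z(\mathcal B)\\
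&\le\exp\Big(-\frac T2\big(zv+L(z)\big)-\frac{\varepsilon T}{4C}+o(T)\Big).
\end{align*}
Take $z$ close to $\zeta$ and compare with \eqref{cond}. This gives $\mathbb P(\mathcal B\mid S_T\ge v)\to0$. Together with Step 1 and \eqref{cond}, it proves both assertions about $X$.

For $Y$, the covariance operator is $W_T\le1/z_c$. The proof for the case $H\ge H_*$ applies to it, with \eqref{asD} in place of \eqref{detK}.
\end{proof}

\section{Appendix: Asymptotic analysis}\label{sec:app}

Let $\mathfrak A_0$ be the Banach space of functions $k$ on $\R$ such that
\[
\|k\|_*=\operatorname*{ess\,sup}_{t\in\R}(1+|t|)^p|k(t)|<\infty
\]
and the limit $\tau(k)=\lim_{t\to+\infty}t^pk(t)$ exists. Splitting a convolution integral according to which argument is larger, and using dominated convergence, we get
\begin{align}
\|k_1*k_2\|_*&\le2^p\big(\|k_1\|_*\|k_2\|_1+\|k_1\|_1\|k_2\|_*\big),\label{alg1}\\
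\tau(k_1*k_2)&=\tau(k_1)\hat k_2(0)+\hat k_1(0)\tau(k_2).\label{alg2}
\end{align}
So $\mathfrak A=\C\delta\oplus\mathfrak A_0$ is a commutative Banach algebra, where $\delta$ is the unit mass at zero. The convolution of two elements of $\mathfrak A_0$ is continuous. In this section exponentials are taken in $\mathfrak A$, and the value of an element at $t\neq0$ means the value of its function part.

The first lemma is of the type proved in \cite{CNW}. The spectral radius argument is due to Brandenburg \cite{Br}.

\begin{lemma}\label{lem:alg}
The map $z\mapsto\ell=\ell_z$ is holomorphic from $\Omega$ to $\mathfrak A_0$, and $\ell$ is continuous and even. Let $\ell_\pm=\ell\1_{\{\pm t>0\}}$ and $\omega=e^{\ell_--\ell_+}$. Then $\omega$ is continuous away from zero, and $t^p\omega(t)\to z\alpha_H$ as $t\to\infty$, locally uniformly in $z$.
\end{lemma}

\begin{proof}
By \eqref{alg1}, $\|k^{*2n}\|_*\le2^{p+1}\|k^{*n}\|_*\|k\|_1^n$. So the spectral radius of $k\in\mathfrak A_0$ is at most $\|k\|_1$. Every character of $\mathfrak A$ therefore extends to $\C\delta\oplus L^1$, and either vanishes on $\mathfrak A_0$ or has the form $k\mapsto\hat k(\xi)$.

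By Lemma~\ref{lem:r}, $r\in\mathfrak A_0$ and $\tau(r)=\alpha_H$. Its spectrum is $[0,1/z_c]$. For $z\in\Omega$, the function $u\mapsto(\log(1-zu)+zu)/u^2$ is holomorphic near this interval. The functional calculus gives
\[
\ell=-zr+r*r*k_z,
\]
with $k_z\in\mathfrak A$ holomorphic in $z$. Thus $\ell$ is continuous, and it is even because $g$ is. Since $\hat r(0)=g(0)=0$, formula \eqref{alg2} yields $\tau(\ell)=-z\alpha_H$.

The function $\ell_--\ell_+$ has integral zero. By \eqref{alg2}, only the linear term of the exponential series contributes to $\tau(\omega)$, so $\tau(\omega)=z\alpha_H$. The terms of higher order are continuous. Finally, the convergence $t^pk(t)\to\tau(k)$ is uniform on compact subsets of $\mathfrak A$.
\end{proof}

\begin{lemma}\label{lem:asym}
Locally uniformly in $z\in\Omega$, as $T\to\infty$,
\begin{gather}
y=z\alpha_HT^{-p}+o(T^{-p}),\qquad V=e^{-M}z\alpha_HT^{-p}+o(T^{-p}),\label{asy}\\
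x=-L-\frac{z^2\alpha_H^2}{2p-1}T^{1-2p}+o(T^{1-2p}),\qquad U=e^{-M}+O(T^{1-2p}),\label{asx}\\
\log D_T=TL+E-\frac{d_Hz^2}8T^{4H-2}+o(T^{4H-2}).\label{asD}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1: finite sections.} We follow the method of Baxter \cite{Ba}. Let $\nu=\delta+\rho_T\1_{[0,T]}$. The equation defining $\rho_T$ says that
\[
e^{\ell_+}*e^{\ell_-}*\nu=(\delta-zr)*\nu=\delta+n_-+n_+,
\]
where $n_-$ and $n_+$ are the restrictions of $-zr*\nu$ to $t<0$ and $t>T$. Their one-sided limits are $n_-(0-)=-x$ and $n_+(T+)=-y$. Define $u_\pm$ by
\[
\delta+u_-=e^{-\ell_-}*(\delta+n_-),\qquad u_+=e^{-\ell_+}*n_+ .
\]
Then $u_-$ is supported on $(-\infty,0]$ and $u_+$ on $[T,\infty)$. A convolution of two elements of $\mathfrak A_0$ is continuous, so it vanishes at a finite end point of its support. Hence
\[
u_-(0-)=-x-L,\qquad u_+(T+)=-y .
\]
Convolving the equation for $\nu$ with $e^{-\ell_-}$ and with $e^{-\ell_+}$ gives
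\begin{equation}\label{two}
e^{\ell_+}*\nu=\delta+u_-+\omega^{-1}*u_+,\qquad e^{\ell_-}*\nu=\omega*(\delta+u_-)+u_+ .
\end{equation}
Here $\omega^{-1}(t)=\omega(-t)$, since $\ell$ is even. The left sides of \eqref{two} vanish for $t<0$ and for $t>T$, respectively. Therefore
\begin{align*}
u_-(t)&=-\int_T^\infty\omega(s-t)u_+(s)\dif s,&&t<0,\\
u_+(t)&=-\omega(t)-\int_{-\infty}^0\omega(t-s)u_-(s)\dif s,&&t>T .
\end{align*}
Put $\epsilon=\int_T^\infty|\omega|\dif t$, which is $O(T^{1-p})$. These equations give $\|u_-\|_1\le\epsilon\|u_+\|_1$ and $\|u_+\|_1\le\epsilon+\epsilon\|u_-\|_1$. Once $\epsilon\le\frac12$, it follows that $\|u_+\|_1\le2\epsilon$ and $\|u_-\|_1\le2\epsilon^2$. Letting $t\uparrow0$ and $t\downarrow T$ in the two equations,
\[
|x+L|\le2\epsilon\sup_{t\ge T}|\omega(t)|,\qquad|y-\omega(T)|\le2\epsilon^2\sup_{t\ge T}|\omega(t)| .
\]
By Lemma~\ref{lem:alg}, this proves the formula for $y$ and shows that $x\to-L$. The first identity in \eqref{two} shows that $\nu\to e^{-\ell_+}$ in total variation. Hence $U=\int e^{-t}\nu(\mathrm dt)\to e^{-M}$.

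\textbf{Step 2: Krein's equations.} Differentiating the equation for $\rho_T$ in $T$ gives $(I-zW_T)\partial_T\rho_T=yz\check r$, that is, $\partial_T\rho_T=y\check\rho_T$. From this we obtain Krein's system (see \cite{Den}):
\[
\partial_Tx=y^2,\qquad\partial_TU=yV,\qquad\partial_TV=-V+yU .
\]
We also use the classical fact that, for a continuous kernel, $-\partial_T\log D_T$ is the value of the resolvent kernel at $(T,T)$. By reflection this value is $x$.

The equation for $V$ gives $V(T)=e^{-T}+\int_0^Te^{t-T}y(t)U(t)\dif t$, which completes \eqref{asy}. Next,
\[
x(T)=-L-\int_T^\infty y^2\dif t,\qquad U(T)=e^{-M}-\int_T^\infty yV\dif t,
\]
which gives \eqref{asx}. Finally,
\[
\log D_T=-\int_0^Tx\dif t=TL+\int_0^\infty ty^2\dif t-\int_T^\infty(t-T)y^2\dif t .
\]
Since $\alpha_H^2/((2p-1)(2p-2))=d_H/8$, this is \eqref{asD} with the holomorphic function $\widetilde E(z)=\int_0^\infty ty^2\dif t$ in place of $E$.

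\textbf{Step 3: the constant.} The equality $\widetilde E=E$ is the Kac-Akhiezer formula. We recall the argument of \cite{Kac}, since $\int|tr(t)|\dif t=\infty$ here. For $m\ge2$ and $s_j=t_1+\dots+t_j$,
\[
\Tr W_T^m=\int_{s_m=0}\big(T-\max_js_j+\min_js_j\big)^+\prod_{i=1}^mr(t_i)\dif t_1\cdots\mathrm dt_{m-1}.
\]
The combinatorial identity of \cite{Kac} states that $\max(0,s_1,\dots,s_m)$ and $\sum_{j=1}^ms_j^+/j$ have the same average over the permutations of $t_1,\dots,t_m$. Using this and the evenness of $r$,
\[
\Tr W_T^m-Tr^{*m}(0)\longrightarrow-2\sum_{j=1}^{m-1}\frac{Q_{j,m-j}}j,\qquad Q_{j,k}=\int_0^\infty t\,r^{*j}(t)r^{*k}(t)\dif t .
\]
Dominated convergence is justified by the same identity applied to $|r|\in\mathfrak A_0$, because $2p>2$. So the coefficient of $z^m$ in $\widetilde E$ is
\[
\frac2m\sum_{j=1}^{m-1}\frac{Q_{j,m-j}}j=\sum_{j=1}^{m-1}\frac{Q_{j,m-j}}{j(m-j)} .
\]
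This is also its coefficient in $E$, since $\ell=-\sum_{j\ge1}z^jr^{*j}/j$ for small $z$. Both functions are $O(z^2)$ and holomorphic on $\Omega$, so they coincide.
\end{proof}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is continuous and strictly decreasing on $(0,\frac12)$, with $\Phi(\frac12-)=1$ and $\Phi(\frac14)>2$.
\end{lemma}

\begin{proof}
The integral defining $\Phi$ is finite, since $g\in L^1$ and the singularity at the maximum of $g$ is logarithmic. Put $a=\frac12-H$ and $b=1-a$. The maximum of $\xi^{2a}/(1+\xi^2)$ is $a^ab^b$. Expanding the logarithm and evaluating beta integrals,
\begin{equation}\label{series}
\Phi(H)=\sum_{n\ge1}t_n(a),\qquad t_n(a)=\frac{\Gamma(na+\frac12)\,\Gamma(nb-\frac12)}{2\pi\,n!\,a^{na}\,b^{nb}} .
\end{equation}
The digamma function $\Psi$ satisfies $\Psi(u+\frac12)>\log u$ and $\Psi(u)<\log u-\frac1{2u}$ for $u>0$. Hence
\begin{equation}\label{mono}
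\partial_a\log t_n=n\big[\Psi(na+\tfrac12)-\log(na)\big]+n\big[\log(nb)-\Psi(nb-\tfrac12)\big]>\frac1b .
\end{equation}
Each term of \eqref{series} is thus strictly increasing in $a$, and the series converges uniformly on $[0,a_0]$ for every $a_0<\frac12$. This proves monotonicity and continuity. It also gives
\[
\Phi(\tfrac12-)=\sum_{n\ge1}t_n(0)=\frac1\pi\int_0^\infty\log(1+\xi^{-2})\dif\xi=1 .
\]
The first three terms at $a=0$ are $\frac12,\frac18,\frac1{16}$, so $\sum_{n\ge4}t_n(0)=\frac5{16}$. Integrating \eqref{mono} gives $t_n(\frac14)\ge\frac43t_n(0)$. Evaluating the first three terms at $a=\frac14$ exactly, we find
\[
\Phi(\tfrac14)\ge\frac{2^{3/2}}{3^{3/4}}+\frac4{3\sqrt3\,\pi}+\frac{\sqrt2}{3^{9/4}}+\frac5{12}>1.240+0.245+0.119+0.416>2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tr2}
We have $\int_0^\infty t\,r(t)^2\dif t=H^2\mu^2$.
\end{lemma}

\begin{proof}
Multiply $r-r''=\alpha_Ht^{2H-2}$ by $tr-t^2r'$ and integrate by parts on $(0,\infty)$. The terms $\int t(r')^2\dif t$ cancel. By Lemma~\ref{lem:r}, the only nonzero boundary term comes from $\int_0^\infty rr'\dif t=-\mu^2/2$. We obtain
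\[
2\int_0^\infty tr^2\dif t-\frac{\mu^2}2=\alpha_H(1+2H)\int_0^\infty t^{2H-1}r(t)\dif t .
\]
The Fourier transform of $|t|^{2H-1}$ is $2\Gamma(2H)\cos(\pi H)|\xi|^{-2H}$. Therefore
\[
\int_0^\infty t^{2H-1}r(t)\dif t=\frac{\Gamma(2H)\cos\pi H}\pi\cdot2\mu\sin(\pi H)\int_0^\infty\frac{\xi^{1-4H}}{1+\xi^2}\dif\xi=\frac{\mu\Gamma(2H)}2 .
\]
So the right side of the previous identity is $(4H^2-1)\mu^2/2$, and the claim follows.
\end{proof}

\end{document}
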